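\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\hL}{\hat{\mathbf{L}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tracking Policies for Scheduling with Reconfiguration Delay:\\ Tight Worst-Case Queue Length Bounds at High Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optical circuit network stops transmitting for $\Delta_r$ slots whenever its schedule changes, and its topology may permit only some of the matchings between its $N$ racks. Wang and Javidi showed that any policy whose schedule weights are within $G$ of the maximum has a throughput optimal adaptive variant. Their bound on the mean queue length at load $\rho$ is at least $N^3\Delta_r/(1-\rho)^2$. This paper constructs a different variant, which uses randomization and memory and likewise needs no traffic statistics. On every topology that can serve all queues at rate $1/N$, as the earlier analysis also requires, its mean total queue length is $O\big((NG+N\sigma^2+N^{5/2}\Delta_r)/(1-\rho)\big)$, where $\sigma^2$ bounds the second moment of the arrival vector. The arrivals are exogenous, and their rates may change in every slot subject to the load bound. The exponent $5/2$ cannot be lowered: for large even $N$ and $\rho$ close enough to one, there is a blocking topology with Bernoulli traffic on which every policy has mean queue length $\Omega(N^{5/2}\Delta_r/(1-\rho))$. The construction also emulates an arbitrary policy that gives up a fixed fraction of its slots, at an additive cost in queue length.
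\end{abstract}

\section{Introduction}

Optical circuit switching offers data centers high bandwidth at low power. Since the optical core cannot store packets, they wait at the racks until a central controller sets up an end-to-end circuit. The sets of circuits that can coexist depend on the topology. A full crossbar supports every matching between the racks, whereas a blocking network supports only some of them.

The controller must also cope with the \emph{reconfiguration delay}: each change of circuits silences the network for $\Delta_r$ slots. At load $\rho=1-\epsilon$ only a fraction $\epsilon$ of the time can be spared, so a typical schedule has to be kept for about $\Delta_r/\epsilon$ slots. Meanwhile the unserved queues grow. The question is how much backlog this forces, and whether a controller that does not know the traffic can keep to that amount.

Stability is well understood~\cite{CBWM,WJ}. In particular, Wang and Javidi~\cite[Theorem~1]{WJ} start from any policy whose schedule weight is within a constant $G$ of the maximum, and accept its proposal only when the gain in weight exceeds a sublinear function $g$ of the weight. For bounded i.i.d.\ arrivals, this $g$-adaptive variant is throughput optimal. For concave $g$ they also bound the mean queue length, but the bound is at least $N^3\Delta_r/\epsilon^2$ in a network of $N$ racks. Sharper results were later obtained for special topologies. Wang, Maguluri and Javidi~\cite{WMJ} give a heavy traffic bound of order $g^{-1}(1/\epsilon)$ for the crossbar with all ports saturated. Hsieh, Hou and Liu~\cite{HHL} bound a fractional moment of the queue length by $O(1/\epsilon)$ when one queue is served at a time. Neither reaches order $1/\epsilon$ for the mean.

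In this paper, we replace the $g$-adaptive variant by a \emph{tracking variant}. The given policy runs in a simulated network without reconfiguration delay, and the real network reproduces its cumulative service with few changes of schedule. For topologies that can serve every queue at rate $1/N$, a property also used in~\cite{WJ}, we prove the following.
\begin{itemize}
\item The tracking variant of a policy with mean weight gap $G$ has mean total queue length
\[
O\!\left(\frac{NG+N\sigma^2+N^{5/2}\Delta_r}{1-\rho}\right)
\]
at every load $\rho<1$ (Theorem~\ref{thm:main}). The policy does not know $\rho$. The arrivals must be exogenous with second moment at most $\sigma^2$, but they may be unbounded, dependent and nonstationary.
\item For large even $N$ and $\epsilon\le\min\{2^{-17},N^{-1/2}\}$, some topology with Bernoulli traffic forces a mean queue length of order $N^{5/2}\Delta_r/\epsilon$, even on a policy that knows all future arrivals (Theorem~\ref{thm:lower}). More generally, we determine the worst-case order for every $\epsilon\le 2^{-17}$ (Corollary~\ref{cor:minimax}).
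\item With no condition on schedule weights, any policy that gives up a random fraction $\beta$ of its slots can be emulated with mean excess backlog $O(N^{5/2}\Delta_r/\beta)$ (Theorem~\ref{thm:any}).
\end{itemize}
The lower bound uses a blocking topology. We do not claim that the exponent $5/2$ is optimal for the crossbar.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} defines tracking policies and states the results. Section~\ref{sec:disc} explains the mechanism and credits the methods on which it builds, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{sec:model}

\subsection{The Network Model}

There are $d$ queues, and time is slotted. In a network of $N$ top of rack (ToR) switches, the queues are the ordered pairs of distinct ToRs that can be connected. Let $\bL(t)$, $\bA(t)$ and $\bS(t)$ be the vectors of queue lengths, arrivals and offered service in slot $t$. The initial state $\bL(0)$ is fixed, and
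\begin{equation}\label{eq:dyn}
\bL(t+1)=\big(\bL(t)-\bS(t)\big)^+ +\bA(t).
\end{equation}
We write $\|\cdot\|$ for the $\ell_1$ norm and $\|\cdot\|_2$ for the Euclidean norm. Arrivals are always \emph{exogenous}, meaning that the arrival process is independent of the random numbers used by the scheduler.

\subsection{Schedules and Scheduling Policies}

The \emph{topology} is a set $\cS\subset\{0,1\}^d$ of feasible schedules, and every queue belongs to at least one of them. In a ToR network each schedule is a matching of sources to destinations.

\begin{defn}
A \textbf{scheduling policy} chooses in each slot either a schedule $\bS(t)\in\cS$ or an idle slot $\bS(t)=\mathbf 0$, using the past and its own random numbers. Under a \textbf{reconfiguration delay} $\Delta_r\ge1$, any two slots that offer different schedules must have at least $\Delta_r$ idle slots between them.\footnote{The convention of~\cite{WJ} loses one more slot per change. This affects only the absolute constants.}
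\end{defn}

Our bounds depend on two parameters of the topology.

\begin{defn}
Let $K=\max_{s\in\cS}\|s\|$. Let $\chi$ be the least positive integer such that some convex combination of schedules has all coordinates at least $1/\chi$.
\end{defn}

Averaging over this convex combination gives, for every $\bL\ge\mathbf 0$,
\begin{equation}\label{eq:cover}
\|\bL\|\le\chi\max_{s\in\cS}\ip{\bL}{s},\qquad d\le K\chi .
\end{equation}
In a ToR network $K\le N$. The proofs in~\cite{WJ} use the inequality $\max_s\ip{\bL}{s}\ge\|\bL\|/N$ for all $\bL\geq\mathbf 0$, which by the minimax theorem is equivalent to $\chi\le N$.

\subsection{Network Stability}

\begin{defn}
A rate vector $\bl\geq \mathbf 0$ has \textbf{load} at most $\rho$ if $\bl\le\rho x$ for some $x$ in the convex hull of $\cS$. The \textbf{mean queue length} under a policy is
\[
\bar L=\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\E\|\bL(\tau)\| .
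\]
The network is \textbf{strongly stable} if $\bar L<\infty$. A policy is \textbf{throughput optimal} if this holds for all bounded i.i.d.\ traffic of load less than one.
\end{defn}

If $\bl$ has load at most $\rho$, then $\|\bl\|\le\rho K$ and $\ip{\bL}{\bl}\le\rho\max_s\ip{\bL}{s}$ for all $\bL\geq\mathbf 0$.

\section{Main Results}\label{sec:main}

We first construct the tracking variant of a given policy. We then bound its queue length, show that the bound is tight in the worst case, and extend the construction to arbitrary policies.

\subsection{Tracking Policies}

A \emph{piece} $(s,u)$ consists of a schedule $s$ and a real length $u>0$. Its \emph{nominal service} is the vector $us$. The network executes it by reconfiguring for $\Delta_r$ slots and then offering $s$ for $\lceil u\rceil$ slots. This takes at most $u+D$ slots, where $D=\Delta_r+1$. The controller appends pieces to a first-in first-out \emph{playlist}, which the network executes whenever it is nonempty.

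The following rule converts a mixture of schedules into a few pieces. For a \emph{scale} $b>0$ and an \emph{offset} $y\in(0,b)^d$, define a probability density and a weight vector by
\[
f_b(y)=\prod_{j=1}^d\frac2b\sin^2\frac{\pi y_j}{b},\qquad
w_j(y)=-\frac{2\pi}{b}\cot\frac{\pi y_j}{b}.
\]
The coordinate $y_j$ records how far the service of queue $j$ has fallen behind, and $w_j$ increases with it.

\begin{defn}
The \textbf{holding rule} takes a distribution $\alpha$ on $\cS$ with mean $x$, a duration $u$ and an offset $y$. It runs on an internal continuous clock.
\begin{enumerate}
\item Draw $s$ from $\alpha$.
\item Draw an exponential threshold with mean one. Hold $s$, and move $y$ with velocity $x-s$, until the time integral of $\ip{w(y)}{x-s}^+$ reaches the threshold.
\item Change to a schedule $s'$ drawn with probability proportional to $\alpha_{s'}\ip{w(y)}{s'-x}^+$, and return to step 2.
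\end{enumerate}
The rule stops when its clock reaches $u$. It outputs the schedules held, with their holding times, as pieces. It also outputs the final offset $y'$.
\end{defn}

\begin{lemma}\label{lem:hold}
Fix $\alpha$ and $u$, and let $y$ have density $f_b$. Then the holding rule almost surely terminates, the total nominal service of its pieces is $ux+y-y'$, and $y'$ has density $f_b$. The expected number of pieces is at most $1+\pi u\sqrt K/b$.
\end{lemma}

Thus every queue receives its share of service to within $b$, at a rate of reconfiguration that does not depend on $d$.

Set $b_0=11D\lceil\sqrt K\rceil$. For $b\geq b_0$, apply Lemma~\ref{lem:hold} with $u=3\chi b$ and a distribution whose mean has all coordinates at least $1/\chi$. Some outcome has at most $1+3\pi\chi\sqrt K\le11\chi\sqrt K$ pieces. Fix one such outcome and call it the \textbf{sweep} at scale $b$. Then
\begin{equation}\label{eq:sweep}
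\text{a sweep offers every queue at least $2b$ slots of service, and takes at most $4\chi b$ slots.}
\end{equation}
The sweep can be computed once and rescaled to each $b$.

Now let $\psi$ be a given \emph{base policy}. The controller simulates a \emph{shadow network} with queue lengths $\hL(t)$. It has the same initial state and arrivals as the real network, and no reconfiguration delay. In slot $t$, the base policy proposes a schedule $\boldsymbol\Psi(t)$, using only the shadow history and its own random numbers. Write
\[
W^\psi(t)=\ip{\hL(t)}{\boldsymbol\Psi(t)},\qquad W^*(t)=\max_{s\in\cS}\ip{\hL(t)}{s}.
\]
The controller also keeps an integer \emph{debt} $Z(t)\ge Z_{\min}:=6\chi b_0$. Put $Y(t)=Z(t)$ if $Z(t)>Z_{\min}$, and $Y(t)=0$ otherwise.

\begin{defn}\label{def:track}
The \textbf{tracking variant} of $\psi$ operates in epochs, the first of which has scale $b_0$. An epoch of scale $b$ begins by setting $Z=24\chi b$ and drawing a fresh offset from $f_b$. It then proceeds in blocks of $b$ slots.

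Slot $t$ is \emph{paused} if
\begin{equation}\label{eq:pause}
(K/\chi)\,Y(t)>W^\psi(t),
\end{equation}
and is \emph{active} otherwise. In an active slot the shadow network receives the service $\hS(t)=\boldsymbol\Psi(t)$. In a paused slot $\hS(t)=\mathbf 0$, and $Z$ is replaced by $\max\{Z-1,Z_{\min}\}$.

At the end of a block with $m\geq1$ active slots, run the holding rule from the current offset, with $u=m$ and with $\alpha$ the empirical distribution of the $m$ active schedules. Keep its final offset for the next block. A block with $m=0$ produces no pieces. Then do the following.
\begin{itemize}
\item If the epoch has now produced more than $\chi b/D$ pieces, it \emph{overflows}. Discard the pieces of this block, append a sweep at scale $b$, and begin an epoch of scale $2b$.
\item Otherwise append the pieces of this block to the playlist. If moreover $b>b_0$ and $Z\le6\chi b$, append a sweep at scale $b$ and begin an epoch of scale $b/2$.
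\end{itemize}
\end{defn}

Values at a block boundary are taken after these updates. The policy uses the topology, the delay $\Delta_r$ and the observed arrivals, but no traffic statistics.

\subsection{Drift Analysis}

\begin{assumption}\label{as:traffic}
There are $\rho<1$ and $\sigma^2<\infty$ such that, for every $t$, the vector $\E[\bA(t)\mid\bA(0),\dots,\bA(t-1)]$ almost surely has load at most $\rho$, and $\E\|\bA(t)\|_2^2\le\sigma^2$.
\end{assumption}

I.i.d.\ arrivals bounded by $A_{\max}$, as in~\cite{WJ}, satisfy this with $\sigma^2=KA_{\max}$. The assumption also allows the rates to change in every slot, so there need not be a rate vector for a policy to learn.

\begin{condition}\label{cond:gap}
In the shadow network, the base policy satisfies
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\E\big[W^*(\tau)-W^\psi(\tau)\big]\le G<\infty .
\]
\end{condition}

This holds whenever the weight gap is at most $G$ in every state, either surely or in expectation. These are the two cases considered in~\cite{WJ}.

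\begin{theorem}\label{thm:main}
Consider any topology and any $\Delta_r\ge1$. Under Assumption~\ref{as:traffic} and Condition~\ref{cond:gap}, the tracking variant of $\psi$ strongly stabilizes the network, and
\begin{equation}\label{eq:main}
\bar L\le\frac{\chi\,\big(7G+4\sigma^2+c_1K^{3/2}\Delta_r\big)}{1-\rho},\qquad c_1=2\cdot10^5 .
\end{equation}
\end{theorem}

The proof has two components. The first shows that the real backlog exceeds the shadow backlog by at most $6KZ(t)$ at all times. The second shows that resetting the debt adds only $O(\chi\sqrt K\Delta_r)$ per slot to $Z^2$ on average, whatever the scale. In a quadratic drift calculation the debt therefore acts as one more queue, which contributes variance but no load. Rule~\eqref{eq:pause} is the MaxWeight rule for serving that queue.

In the setting of~\cite{WJ}, the bound~\eqref{eq:main} is
\[
O\!\left(\frac{NG+N^2A_{\max}+N^{5/2}\Delta_r}{1-\rho}\right).
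\]
The bound in~\cite[Theorem~1]{WJ} is at least $\frac{N}{1-\rho}(G+NA_{\max}M)$, with parameters $M\ge NT$ and $T>\Delta_r/(1-\rho)$. For every hysteresis function it is therefore at least
\[
\frac{NG}{1-\rho}+\frac{N^3A_{\max}\Delta_r}{(1-\rho)^2}.
\]
Up to an absolute constant, the reconfiguration term has improved by a factor of at least $\sqrt N/(1-\rho)$.

\begin{corollary}
Under Assumption~\ref{as:traffic}, the bound~\eqref{eq:main} holds for the following base policies, whose tracking variants are thus throughput optimal:
\begin{enumerate}
\item MaxWeight, with $G=0$.
\item MaxWeight computed from queue lengths that are $k$ slots old~\cite{SK}, with $G=2kK$.
\item The policy of~\cite{Tas}, which keeps the better of its previous proposal and a random sample, with $G=2K/p$. Here $p>0$ is a lower bound, given the past, on the probability that the sample has maximum weight.
\item The policy of~\cite{GPS}, in which the sample cycles through $\cS$, with $G=2K|\cS|$.
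\end{enumerate}
\end{corollary}

\begin{proof}
In any slot, paused or active, the weight gap of a fixed schedule grows by at most $K+\|\bA(t)\|$. This increment has mean at most $2K$, which gives the first two cases. In the third case the mean gap $e(t)$ satisfies $e(t+1)\le(1-p)(e(t)+2K)$. In the fourth, a schedule that was optimal $|\cS|$ slots ago has been sampled since, so the gap is at most the sum of the last $|\cS|$ increments.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_2>0$ and $N_0$ with the following property. Let $N\ge N_0$ be even, let $\Delta_r\ge1$, and let $0<\epsilon\le2^{-17}$. Then there are a topology on $N$ ToRs with $\chi\le N$ and independent Bernoulli arrivals with constant rates and load $1-\epsilon$, under which every policy has
\begin{equation}\label{eq:lower}
\bar L\ge c_2\,\frac{N^2\Delta_r}{\epsilon}\,\min\Big\{\sqrt N,\frac1\epsilon\Big\}.
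\end{equation}
This remains true for policies that know all future arrivals.
\end{theorem}

The proof builds a topology whose schedules are robustly linearly independent, so that a schedule omitted from a time window cannot be made up for by the others.

\begin{corollary}\label{cor:minimax}
Let $N$, $\Delta_r$ and $\epsilon$ be as in Theorem~\ref{thm:lower}. Take the worst case over topologies on $N$ ToRs with $\chi\le N$ and over i.i.d.\ Bernoulli traffic of load at most $1-\epsilon$. The least achievable mean queue length is then
\[
\Theta\Big(\frac{N^2\Delta_r}{\epsilon}\min\Big\{\sqrt N,\frac1\epsilon\Big\}\Big).
\]
When $\epsilon\le N^{-1/2}$, the tracking variant of MaxWeight attains this order without knowing the traffic.
\end{corollary}

\begin{proof}
Here $\sigma^2\le K\le N$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, it remains to achieve $O(N^2\Delta_r/\epsilon^2)$. This follows from the standard analysis of fixed-frame MaxWeight~\cite{LPC} with frame length $T=\lceil2\Delta_r/\epsilon\rceil$.

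Suppose that a frame starts in state $\bL$, uses a schedule $s$ of maximum weight $W$, and has total arrivals $\bA'$. It ends in a state at most $(\bL-(T-\Delta_r)s)^++\bA'$. We have $\E\|\bA'\|_2^2\le T^2\sigma^2$ and $2(\epsilon T-\Delta_r)\ge\epsilon T$. Hence the mean drift of $\|\bL\|_2^2$ over the frame is at most $2NT^2-\epsilon T\,\E W$. Averaging over frames and using~\eqref{eq:cover} gives $\bar L\le2N^2T/\epsilon+NT\le9N^2\Delta_r/\epsilon^2$.
\end{proof}

\subsection{Generalization}

Schedule weights enter the construction only through~\eqref{eq:pause}. For $\beta\in(0,1)$, define the \textbf{$\beta$-tracking variant} by instead pausing each slot independently with probability $\beta$. The shadow network is then a network without reconfiguration delay, run by $\psi$, in which each slot is lost with probability $\beta$.

\begin{theorem}\label{thm:any}
Consider any topology, any base policy $\psi$ and any exogenous arrivals. Under the $\beta$-tracking variant, almost surely, for all $t$ and $j$,
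\[
L_j(t)\le\hat L_j(t)+6Z(t),\qquad\|\bL(t)\|\le\|\hL(t)\|+6KZ(t).
\]
Moreover,
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\E Z(\tau)\le\frac{3\cdot10^4\,\chi\sqrt K\Delta_r}{\beta}.
\]
\end{theorem}

Any bound on mean queue lengths in the shadow network thus transfers to the real one, queue by queue, at an additive cost. Unlike in Theorem~\ref{thm:main}, stability now requires choosing $\beta$ below the spare capacity.

\section{Discussion}\label{sec:disc}

\subsection{Queue Dynamics under a Tracking Policy}

The following informal picture explains the bound. At scale $b$ the network reconfigures about $\sqrt K/b$ times per slot. If the resulting loss exceeds the spare capacity $\epsilon$, the debt is not repaid, the epoch overflows, and the scale doubles. If the loss is much smaller, the debt is repaid and the scale halves. The scale thus settles near $\sqrt K\Delta_r/\epsilon$. Each of about $N^2$ queues lags by that amount, which gives $N^{5/2}\Delta_r/\epsilon$.

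Monitoring delay, raised as a concern in~\cite{WJ}, has only an additive cost. Suppose that arrival counts reach the controller $\Delta_m$ slots late, and run the policy on the delayed arrivals. Let $\bL'$ be the queue lengths that these delayed arrivals would produce under the same offered service. Induction in~\eqref{eq:dyn} gives $\bL(t)\le\bL'(t)+\sum_{t-\Delta_m\le\tau<t}\bA(\tau)$. Hence~\eqref{eq:main} increases by at most $K\Delta_m$.

\subsection{Relation to Earlier Methods}

Turning a given policy into one that tolerates reconfiguration delay is the approach of~\cite{WJ}, and the holding rule is a cumulative, randomized form of its hysteresis. Towles and Dally~\cite{TD} emulate a crossbar that has no reconfiguration delay by decomposing batches of traffic, with the help of a speedup. Shah, Walton and Zhong~\cite{SWZ} obtain queue length bounds by following a simulated network. When the rates are constant and known, cycling through a decomposition of the rate vector, in the manner of~\cite{CCH}, already gives order $1/\epsilon$. The debt is a virtual queue in the sense of~\cite{Neely}.

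Lemma~\ref{lem:hold} combines two existing ideas. The first is to control a rounding error by preserving its distribution, as in online discrepancy theory~\cite{LSS}. The closest work is that of Smirnov and Vershynin~\cite{SV}, who confine a symmetric random walk to a cube by discarding steps, using the same density and its Fisher information. The second idea comes from piecewise deterministic Monte Carlo samplers. Steps 2 and 3 of the holding rule are the event rate of~\cite{PW} and the velocity update of~\cite{MDS,WR}, applied to the velocities $x-s$. Lemma~\ref{lem:kashin} below is a standard embedding of the type introduced by Kashin~\cite{Kashin}. The contributions of this paper are the use of these tools for scheduling, the adaptation of the scale through the debt, and the resulting upper and lower bounds.

\section{Conclusion}\label{sec:concl}

A policy with a bounded mean weight gap can be converted, without knowledge of the traffic, into one whose mean queue length is linear in $\Delta_r/(1-\rho)$. Over topologies with $\chi\le N$ and at high load, the coefficient $N^{5/2}$ has the best possible order.

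The construction has some costs. It uses randomization and memory, so it is not a Markov policy in the sense of~\cite{WJ}. Its analysis does not cover sources that react to the scheduler's random choices. The absolute constants are large, and we have not evaluated the policy by simulation. It would be interesting to know whether a deterministic rule that sees only the queue lengths and the current schedule can achieve~\eqref{eq:main}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}

Let $0=t_0<t_1<\cdots$ be the starting times of the epochs. The next two lemmas hold for both pause rules, for every base policy and for all exogenous arrivals. They are proved in Appendices~\ref{app:compare} and~\ref{app:reset}.

\begin{lemma}\label{lem:compare}
Almost surely, for all $t$ and $j$, we have $L_j(t)\le\hat L_j(t)+6Z(t)$ and $\|\bL(t)\|\le\|\hL(t)\|+6KZ(t)$.
\end{lemma}

\begin{lemma}\label{lem:reset}
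Let $\Gamma=5\cdot10^4\chi\sqrt K\Delta_r$. For every $t$,
\[
\E\sum_{n\ge1:\,t_n\le t}Z(t_n)^2\le\Gamma t .
\]
\end{lemma}

Put $\gamma=K/\chi$, and define
\[
V(t)=\|\hL(t)\|_2^2+\gamma Z(t)^2,\qquad H(t)=\max\{W^*(t),\gamma Y(t)\}.
\]
For fixed $t$ the debt is bounded, so $\E V(t)<\infty$ by Assumption~\ref{as:traffic}. The shadow dynamics give
\[
\|\hL(t+1)\|_2^2-\|\hL(t)\|_2^2\le\|\hS(t)\|_2^2+\|\bA(t)\|_2^2+2\ip{\hL(t)}{\bA(t)-\hS(t)}.
\]
In an active slot, the terms involving $\hS(t)$ sum to at most $K-2W^\psi(t)$. In a paused slot these terms vanish. In that case $Y(t)=Z(t)>Z_{\min}$, and the decrement changes $\gamma Z^2$ by $\gamma-2\gamma Z(t)\le K-2\gamma Y(t)$. By~\eqref{eq:pause}, the contribution is in both cases at most
\[
K-2\max\{W^\psi(t),\gamma Y(t)\}\le K-2H(t)+2\big(W^*(t)-W^\psi(t)\big).
\]
Resetting the debt at time $t_n$ increases $V$ by at most $\gamma Z(t_n)^2$.

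The vector $\hL(t)$ is determined by the earlier arrivals and the scheduler's random numbers. Since arrivals are exogenous, Assumption~\ref{as:traffic} gives
\[
\E\ip{\hL(t)}{\bA(t)}\le\rho\,\E W^*(t)\le\rho\,\E H(t).
\]
Summing over slots and applying Lemma~\ref{lem:reset}, we obtain
\[
2(1-\rho)\sum_{\tau<t}\E H(\tau)\le V(0)+(K+\sigma^2+\gamma\Gamma)t+2\sum_{\tau<t}\E\big[W^*(\tau)-W^\psi(\tau)\big].
\]
By Lemma~\ref{lem:compare}, inequality~\eqref{eq:cover} and $Z\le Y+Z_{\min}$,
\[
\|\bL(t)\|\le\chi W^*(t)+6\chi\gamma Y(t)+6KZ_{\min}\le7\chi H(t)+6KZ_{\min}.
\]
Condition~\ref{cond:gap} now yields
\[
\bar L\le\frac{7\chi\,(K+\sigma^2+2G+\gamma\Gamma)}{2(1-\rho)}+6KZ_{\min}.
\]
Finally, $\gamma\Gamma=5\cdot10^4K^{3/2}\Delta_r$. Since $D\le2\Delta_r$ and $\lceil\sqrt K\rceil\le2\sqrt K$, we also have
\begin{equation}\label{eq:zmin}
Z_{\min}\le264\,\chi\sqrt K\Delta_r .
\end{equation}
Substitution gives~\eqref{eq:main}. \qed

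\section{Proof of Lemma~\ref{lem:hold}}

Write $f=f_b$ and $B=(0,b)^d$, and consider only schedules with $\alpha_s>0$. Put
\[
v_s=x-s,\qquad r_s(y)=\ip{w(y)}{v_s}^+,\qquad q_s(y)=\ip{w(y)}{-v_s}^+ .
\]
Since $\sum_s\alpha_sv_s=0$ and $w=-\nabla\log f$,
\begin{equation}\label{eq:balance}
\sum_s\alpha_sr_s=\sum_s\alpha_sq_s=:\bar r,\qquad\ip{\nabla f}{v_s}=f\,(q_s-r_s).
\end{equation}

Along a piece, the integral of $r_s$ is at least the increase of $-\log f$. This function tends to infinity at the boundary of $B$, so the piece ends before the offset leaves $B$. The threshold has a density, so almost surely $r_s>0$ at the moment it is reached. Then $\bar r>0$, and step 3 is well defined. Until we have excluded the possibility, we stop the process if infinitely many changes accumulate.

\emph{Domination of the density.} For $y\in B$ and $\tau\geq0$, set
\[
F_s(y,\tau)=\exp\Big(-\int_0^\tau r_s(y-\tau'v_s)\,d\tau'\Big)
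\]
if $y-\tau v_s\in B$. This is the probability of travelling from $y-\tau v_s$ to $y$ without a change. Terms with $y-\tau v_s\notin B$ are read as zero below. By~\eqref{eq:balance},
\[
\frac{d}{d\tau}\big[f(y-\tau v_s)F_s(y,\tau)\big]=-(fq_s)(y-\tau v_s)\,F_s(y,\tau).
\]
The bracket tends to zero if the ray reaches the boundary of $B$. Hence, for every $t\ge0$,
\begin{equation}\label{eq:fixed}
f(y)=f(y-tv_s)F_s(y,t)+\int_0^t(fq_s)(y-\tau v_s)F_s(y,\tau)\,d\tau .
\end{equation}

Let $p^k_t(y,s)$ be the density of the offset and the held schedule at internal time $t$, restricted to the event that at most $k$ changes have occurred. Set $p^{-1}=0$. Decomposing according to the last change gives
\[
p^k_t(y,s)=\alpha_sf(y-tv_s)F_s(y,t)+\int_0^t\Big[\frac{\alpha_sq_s}{\bar r}\sum_{s'}r_{s'}\,p^{k-1}_{t-\tau}(\cdot,s')\Big](y-\tau v_s)\,F_s(y,\tau)\,d\tau ,
\]
where $0/0=0$. If $p^{k-1}_t(\cdot,s')\le\alpha_{s'}f$ for all $t$ and $s'$, the expression in square brackets is at most $\alpha_sq_sf$. Induction and~\eqref{eq:fixed} therefore show that
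\begin{equation}\label{eq:dom}
p^k_t(y,s)\le\alpha_sf(y)\quad\text{for all $k$ and $t$.}
\end{equation}

\emph{The number of changes.} Let $C$ be the number of changes up to time $u$. Changes occur at rate $r_s(y)$, so~\eqref{eq:dom} gives
\[
\E\min\{C,k+1\}=\int_0^u\sum_s\int_Br_s(y)\,p^k_t(y,s)\,dy\,dt\le u\int_Bf\bar r .
\]
Under $f$, the variables $w_j(y)$ are independent and have mean zero. Their variance is
\[
\frac{4\pi^2}{b^2}\int_0^b\frac2b\cos^2\frac{\pi z}{b}\,dz=\frac{4\pi^2}{b^2}.
\]
Also $\sum_s\alpha_s\|v_s\|_2^2=\sum_s\alpha_s\|s\|_2^2-\|x\|_2^2\le K$. Two applications of the Cauchy--Schwarz inequality yield
\[
\int_Bf\bar r=\frac12\sum_s\alpha_s\int_Bf\,|\ip{w}{v_s}|\le\frac\pi b\sum_s\alpha_s\|v_s\|_2\le\frac{\pi\sqrt K}{b}.
\]
Letting $k\to\infty$ gives $\E C\le\pi u\sqrt K/b$. The number of pieces is at most $C+1$.

In particular $C<\infty$ almost surely, so $\lim_kp^k_u$ has total mass one. By~\eqref{eq:dom} it must equal $\alpha_sf(y)$ almost everywhere. Thus $y'$ has density $f$. Integrating the velocity $x-s$ over $[0,u]$ gives the formula for the nominal service. \qed

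\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Let $b(t)$ be the scale of the epoch containing slot $t$. Let $\Lambda(t)$ be the number of slots needed to finish the playlist as it stands at time $t$.

\emph{Step 1: the debt covers the playlist.} Every block of scale $b$ starts with $Z\ge6\chi b$. For $b=b_0$ this is because $Z\ge Z_{\min}$, and for $b>b_0$ it follows from the rule for ending an epoch. Within an epoch the debt does not increase, and within a block it falls by at most $b$. Thus
\begin{equation}\label{eq:zb}
5\chi b(t)\le Z(t)\le24\chi b(t).
\end{equation}

At the start of a block, let $R=5\chi b-Dk$, where $k$ is the number of pieces produced by the earlier blocks of the current epoch. The epoch has not overflowed, so $4\chi b\le R\le5\chi b$. We claim that at the start of every block
\begin{equation}\label{eq:inv}
\Lambda+R\le Z .
\end{equation}
This is true at time zero. Suppose that it holds at the start of a block with $m$ active slots. Since $b+R\le6\chi b\le Z$, we have $\max\{\Lambda,b\}+R\le Z$. Let $\Lambda^-$ and $Z^-$ be the values at the end of the block, before anything is appended or reset. Then $\Lambda^-=\max\{\Lambda,b\}-b$ and $Z^-\ge Z-(b-m)$. Therefore
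\[
\Lambda^-+m+R\le Z^- .
\]
Appending $k'$ pieces of total length $m$ adds at most $m+Dk'$ to $\Lambda$ and subtracts $Dk'$ from $R$. This proves~\eqref{eq:inv} for the next block if the epoch continues.

If the epoch ends, the value of $R$ after counting only the appended pieces is still at least $4\chi b$. By~\eqref{eq:sweep}, we then have $\Lambda\le Z^-$ after the sweep is appended. There are two cases.
\begin{itemize}
\item After an overflow, $\Lambda\le24\chi b$, the new $R$ is $10\chi b$, and the new debt is $48\chi b$.
\item After a halving, $\Lambda\le6\chi b$, the new $R$ is $2.5\chi b$, and the new debt is $12\chi b$.
\end{itemize}
So~\eqref{eq:inv} holds in both. Since $\Lambda$ does not increase within a block, we conclude that
\begin{equation}\label{eq:lam}
\Lambda(t)\le24\chi b(t)\quad\text{for all }t .
\end{equation}

\emph{Step 2: comparison of the queues.} By~\eqref{eq:dyn}, the difference $e_j=L_j-\hat L_j$ satisfies $e_j(0)=0$ and $e_j(t+1)\le(e_j(t)+\hat S_j(t)-S_j(t))^+$. Hence
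\begin{equation}\label{eq:lindley}
e_j(t)\le\max_{0\le t'\le t}\ \sum_{t'\le\tau<t}\big(\hat S_j(\tau)-S_j(\tau)\big).
\end{equation}
Let $P_j(t)$ be the number of slots of service for queue $j$ that remain in the playlist at time $t$. Fix $t'$, and consider the blocks that end at times in $(t',t]$. Any service appended at those times has either been offered during $[t',t)$ or is counted in $P_j(t)$. These blocks, together with the unfinished block at time $t$, cover $[t',t)$.

Group these blocks by epoch. For a block whose pieces are appended, the shadow service of queue $j$ minus its nominal service is $y_j'-y_j$. Over consecutive blocks of one epoch these differences telescope to less than $b$. A discarded block has shadow service at most $b$. The group of a finished epoch includes the last block of that epoch, and hence its sweep. By~\eqref{eq:sweep}, such a group has no net deficit. The completed blocks of the current epoch have a deficit of at most $b(t)$, and so does the unfinished block. Thus~\eqref{eq:lindley} gives
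\[
e_j(t)\le2b(t)+P_j(t).
\]
Now $P_j(t)\le\Lambda(t)$ and $\sum_jP_j(t)\le K\Lambda(t)$. Using~\eqref{eq:lam} and $d\le K\chi$, we get $e_j(t)\le26\chi b(t)$ and $\sum_je_j(t)\le26K\chi b(t)$. The lemma follows from~\eqref{eq:zb}. \qed

\section{Proof of Lemma~\ref{lem:reset}}\label{app:reset}

Let $b_n$ be the scale of epoch $n$, and let $O_n$ be the event that this epoch ends by overflow at or before time $t$. The scale starts at its minimum and moves by factors of two. Each halving from $2b$ to $b$ can therefore be matched with a distinct earlier doubling from $b$ to $2b$. It follows that
\begin{equation}\label{eq:match}
\sum_{n\ge1:\,t_n\le t}b_n^2\le(4+1)\sum_{n\ge0}b_n^2\,\mathbf 1_{O_n}.
\end{equation}

Fix $n$. Condition on the whole arrival process, on the random numbers of the base policy and the pause rule, and on the offsets and holding rule draws of all earlier epochs. Write $\Pr_n$ and $\E_n$ for the conditional probability and expectation. The conditioning determines whether epoch $n$ starts by time $t$. Suppose that it does. Then $t_n$ and $b=b_n$ are determined as well.

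Imagine continuing epoch $n$ with the overflow test disabled. In this continuation, the offsets and pieces have no effect on the base policy, the pause rule or the debt. The conditioning therefore determines the number $k^*$ of blocks that the continuation completes by time $t$, and the input $(\alpha,u)$ to the holding rule in each of them.

The initial offset of the epoch is fresh. By induction with Lemma~\ref{lem:hold}, the offset has conditional density $f_b$ at the start of each of these blocks. In particular, every call of the holding rule almost surely terminates. Since $u\le b$, each block produces at most $\nu=1+\pi\sqrt K$ pieces in conditional expectation.

Let $J=\chi b/D$. Let $\kappa$ be the first of the $k^*$ blocks at which the cumulative number of pieces exceeds $J$, with $\kappa=\infty$ if there is none. The actual epoch agrees with the continuation until it ends. Hence $O_n=\{\kappa\le k^*\}$, and the epoch completes $k_n=\min\{\kappa,k^*\}$ blocks by time $t$. Markov's inequality gives $\Pr_n\{\kappa\le k\}\le k\nu/J$ for $k\le k^*$. Consequently
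\[
\Pr\nolimits_n(O_n)\le\frac\nu J\min\Big\{k^*,\frac J\nu\Big\},
\]
while
\[
\E_nk_n=\sum_{k=1}^{k^*}\Pr\nolimits_n\{\kappa\ge k\}\ge\int_0^{k^*}\Big(1-\frac{z\nu}{J}\Big)^+dz\ge\frac12\min\Big\{k^*,\frac J\nu\Big\}.
\]
Combining the two,
\[
b_n^2\Pr\nolimits_n(O_n)\le\frac{2\nu D}{\chi}\,\E_n[b_nk_n].
\]
The completed blocks are disjoint subsets of $[0,t)$, so $\sum_nb_nk_n\le t$. Since $Z(t_n)=24\chi b_n$, inequality~\eqref{eq:match} yields
\[
\E\sum_{n\ge1:\,t_n\le t}Z(t_n)^2\le576\chi^2\cdot5\cdot\frac{2\nu D}{\chi}\,t=5760\,\chi\nu D\,t .
\]
As $\nu\le(1+\pi)\sqrt K$ and $D\le2\Delta_r$, this is at most $\Gamma t$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We include the usual net argument for the following known fact.

\begin{lemma}\label{lem:kashin}
There is an absolute constant $a>0$ such that, for $1\le m\le an$, there are $h_1,\dots,h_m\in\{\pm1\}^n$ with
\[
\Big\|\sum_{i=1}^mz_ih_i\Big\|\ge\frac n4\|z\|_2\quad\text{for all }z\in\mathbb R^m .
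\]
\end{lemma}

\begin{proof}
Choose all signs independently and uniformly, and put $Q(z)=\|\sum_iz_ih_i\|$. For a unit vector $z$, this is a sum of $n$ independent copies of $|\xi|$, where $\xi$ is a Rademacher sum with $\E\xi^2=1$ and $\E\xi^4\le3$. H\"older's inequality gives $1/\sqrt3\le\E|\xi|\le1$. The variable $|\xi|$ is sub-Gaussian with an absolute constant. By Hoeffding's inequality for sub-Gaussian sums~\cite[Ch.~2]{Ver}, $Q(z)\in[0.5n,1.1n]$ except with probability $2e^{-cn}$, for an absolute $c>0$.

The unit sphere has a $1/8$-net with at most $17^m$ points~\cite[Ch.~4]{Ver}. If $a$ is small enough, some choice of signs satisfies these bounds on the whole net. Since $Q$ is a seminorm, its maximum on the sphere is then at most $\frac87\cdot1.1n$. Its minimum on the sphere is at least $0.5n-\frac17\cdot1.1n\ge n/4$.
\end{proof}

\emph{The network.} Let $N=2n$ with $n\ge\max\{5,1/a\}$, and let $\rho=1-\epsilon$. Put
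\[
m=\big\lfloor\min\{an,(64\epsilon)^{-2}\}\big\rfloor\ge1,\qquad M=m(n-1)\ge4,
\]
and take $h_1,\dots,h_m$ from Lemma~\ref{lem:kashin}. Label the ToRs by $(v,e)\in\mathbb Z_n\times\{0,1\}$. For $1\le k\le n-1$ and $h\in\{\pm1\}^n$, let $s^{k,h}$ be the perfect matching that connects
\[
(v,e)\ \text{ to }\ \begin{cases}(v+k,\,e)&\text{if }h(v)=1,\\(v+k,\,1-e)&\text{if }h(v)=-1.\end{cases}
\]
Let $s^0$ connect $(v,e)$ to $(v,1-e)$. The topology consists of $s^0$, the matchings $s^{k,\pm h_i}$, and their nonempty submatchings. The $N-1$ matchings $s^0$ and $s^{k,\pm h_1}$ cover all $N(N-1)$ queues, so $\chi\le N$. Arrivals are independent Bernoulli variables with rate vector
\[
\bl=\frac\rho M\sum_{k=1}^{n-1}\sum_{i=1}^ms^{k,h_i}.
\]
The load is exactly $\rho$, because $\|\bl\|=\rho N$.

For a vector $X$ indexed by the queues, define $\varphi_k(X)\in\mathbb R^n$ by
\[
\varphi_k(X)(v)=\sum_{e\in\{0,1\}}\big(X_{(v,e),(v+k,e)}-X_{(v,e),(v+k,1-e)}\big).
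\]
Then $\sum_k\|\varphi_k(X)\|\le\|X\|$ and $\varphi_k(s^{k,h})=2h$. Also $\varphi_k$ vanishes on $s^0$, and on $s^{k',h}$ for $k'\ne k$.

\emph{One window.} Fix a policy with $\bar L<\infty$, and set
\begin{equation}\label{eq:T}
T=\Big\lfloor\frac{M\Delta_r}{4\epsilon}\Big\rfloor\ge\frac{mn\Delta_r}{16\epsilon}\ge8192\,mn .
\end{equation}
Consider the window $[t,t+T)$. Let $I_t$ be its number of idle slots, and let $\bA_t$ be its total arrivals. Extend each schedule, in a fixed way, to one of the perfect matchings of the topology. Let $X_t$ be the sum of these perfect matchings over the non-idle slots of the window. Let $U_t\ge\mathbf 0$ be $X_t$ minus the departures in the window. Then
\begin{equation}\label{eq:window}
\bL(t+T)-\bL(t)=\bA_t-X_t+U_t .
\end{equation}

At most $1+I_t/\Delta_r$ different schedules occur in the window. We have $\varphi_k(T\bl-X_t)=2\sum_iz_{k,i}h_i$, where $z_{k,i}$ equals $\rho T/M$, minus the number of slots assigned to $s^{k,h_i}$, plus the number assigned to $s^{k,-h_i}$. Thus at least $M-1-I_t/\Delta_r$ of the coefficients $z_{k,i}$ equal $\rho T/M$. By Lemma~\ref{lem:kashin} and the inequality $\|z\|_2\ge\|z\|/\sqrt m$ on $\mathbb R^m$,
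\[
\|T\bl-X_t\|\ge\frac{n}{2\sqrt m}\sum_{k,i}|z_{k,i}|\ge\frac{n}{2\sqrt m}\cdot\frac{\rho T}{M}\Big(M-1-\frac{I_t}{\Delta_r}\Big).
\]
The fluctuation of the arrivals is small by~\eqref{eq:T}:
\[
\E\|\bA_t-T\bl\|\le\sum_j\sqrt{T\lambda_j}\le\sqrt{N^3T}\le\frac{nT}{32\sqrt m}.
\]
Together with~\eqref{eq:window}, these estimates give
\begin{equation}\label{eq:onewin}
\E\|\bL(t)\|+\E\|\bL(t+T)\|\ge\frac{n\rho T}{2M\sqrt m}\Big(M-1-\frac{\E I_t}{\Delta_r}\Big)-\E\|U_t\|-\frac{nT}{32\sqrt m}.
\end{equation}

\emph{Averaging over windows.} Summing the coordinates of~\eqref{eq:window} and using $\|X_t\|=N(T-I_t)$ gives
\[
N\,\E I_t+\E\|U_t\|=\epsilon NT+\E\|\bL(t+T)\|-\E\|\bL(t)\| .
\]
Since $\bar L<\infty$, there is a sequence $u\to\infty$ along which $\sum_{u\le t<u+T}\E\|\bL(t)\|$ stays bounded. Average over $0\le t<u$ along this sequence. The last two terms telescope. Up to $o(1)$, the average of $\E I_t/\Delta_r$ is therefore at most $\epsilon T/\Delta_r\le M/4$. Likewise the average of $\E\|U_t\|$ is at most $2\epsilon nT\le nT/(32\sqrt m)$, because $\epsilon\sqrt m\le1/64$.

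Now average~\eqref{eq:onewin}, and use $M-1-M/4\ge M/2$ and $\rho\ge1/2$. We obtain
\[
2\bar L\ge\frac{nT}{\sqrt m}\Big(\frac18-\frac1{32}-\frac1{32}\Big)\ge\frac{n^2\sqrt m\,\Delta_r}{256\,\epsilon}.
\]
Since $m\ge\frac12\min\{an,(64\epsilon)^{-2}\}$, this proves~\eqref{eq:lower}. No step used the fact that the policy depends only on the past. \qed

\section{Proof of Theorem~\ref{thm:any}}

The pathwise inequalities are Lemma~\ref{lem:compare}. Slot $t$ is paused with probability $\beta$, independently of $Z(t)$. Apart from resets, the expected change of $Z^2$ in that slot is therefore at most $\beta(1-2\E Y(t))$. Summing over slots and applying Lemma~\ref{lem:reset},
\[
2\beta\sum_{\tau<t}\E Y(\tau)\le Z(0)^2+(\beta+\Gamma)t .
\]
Since $Z\le Y+Z_{\min}$, the upper limit of the time average of $\E Z$ is at most $\Gamma/(2\beta)+\frac12+Z_{\min}$. The claim follows from~\eqref{eq:zmin}. \qed

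\end{document}
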